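# Stable Polarization of Identical Q-Learners under Environmental Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport models of multi-agent $Q$-learning follow a distribution of action values coupled to a shared resource. We ask which distributions can be stable when all agents use the same rule and face the same expected payoffs. The setting is two-action softmax learning with linear environmental feedback, in the limit of a small learning rate and a proportionally slow environment. Under the population-averaged selection closure of Wang, Hua, and Liu, every compactly supported distribution contracts to a point. Without that closure, the only constraint is the mean cooperation level that balances the resource. Every distribution with this mean is approximated by a locally exponentially stable periodic state of some game whose payoffs are polynomial in the resource. For payoffs affine in the resource, an open set of games sustains one group that almost always cooperates and another that almost always defects. The stochastic algorithm, started near these states, stays near them for a time exponential in the inverse learning rate. This holds on every graph without isolated nodes in the polynomial construction, and on large complete graphs in the affine one. Both constructions use large, specially chosen payoffs.

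**Index Terms.** Multi-agent reinforcement learning, environmental feedback, transport equation, polarization, averaging.

## I. Introduction

A $Q$-learner keeps one estimate for each action and revises only the estimate of the action it has played [1]. Two agents facing the same payoffs therefore weight those payoffs differently whenever their policies differ. This has no lasting effect if the payoffs are constant. In games with environmental feedback, however, behavior changes a resource that changes the payoffs, and the loop can oscillate [2], [3].

Differences between learners are naturally described by a distribution. Hu et al. derived evolution equations for the distribution of $Q$-values [4], [5]. For smooth fictitious play, Hu, Soh, and Piliouras proved that beliefs collapse to a point in every population network game [6]. They contrasted this with the lasting heterogeneity reported for Cross learning [7] and in [4], [5]. Known sources of disagreement among value-based learners include cohesive network communities [8] and unlucky reward samples [9]. In both cases, different agents receive different rewards for the same action.

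Control theory suggests another source. Fast inputs create drifts in new directions [10], a common input can steer finite ensembles of identical systems [11], and designed global feedback can divide oscillators into phase clusters [12]. We borrow this viewpoint. A commons has no external controller, however. The population must generate the input through a single resource variable, and the whole loop must be stable.

The closest work is that of Wang, Hua, and Liu [13], who coupled a transport equation for $Q$-values to an endogenous resource. Their derivation replaces each agent's selection probability by the population average. This raises the question of which long-run distributions the replacement removes. We answer it for two actions and their linear feedback law. To our knowledge, stable heterogeneous states have not previously been established for identical softmax $Q$-learners with common deterministic payoffs.

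We make three contributions.

1. For polynomial payoffs, we determine the weak closure of the distributions carried by stable cycles. It consists of all distributions whose mean cooperation balances the resource.
2. Within the affine payoff class of [13], we give explicit sufficient conditions for two cooperation levels to coexist stably in some game. The levels can be arbitrarily close to $0$ and $1$.
3. We prove exponentially long persistence of these states in the finite stochastic algorithm, for small learning rates and nearby initial conditions.

Section II presents the model and the analytical tools. Section III proves the three results, and Section IV discusses their scope.

## II. Models and Methods

### A. Learning and Environmental Dynamics

We use the binary-action model of [13]. Each of $N$ agents on a graph holds values $q_i(C)$ and $q_i(D)$. In each round the agents act independently, and agent $i$ cooperates with probability
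$$x_i=\big(1+e^{-\beta(q_i(C)-q_i(D))}\big)^{-1}.$$
Its reward $r_i$ is the average of $R(n)_{A_i,A_l}$ over its neighbors $l$. Here $A_i$ is its action and $n\in[0,1]$ is the resource. The synchronous updates are
$$
q_i(A_i)\leftarrow q_i(A_i)+\alpha\big(r_i-q_i(A_i)\big),\qquad
n\leftarrow\Pi_{[0,1]}\Big[n+\frac{1+\theta}{\epsilon}\,n(1-n)(\bar x-p)\Big], \tag{1}
$$
where $\bar x$ is the mean of the $x_i$, $\Pi_{[0,1]}$ is projection onto $[0,1]$, and $p=1/(1+\theta)$.

Throughout, $R(n)$ is a $2\times2$ matrix of polynomials. The *affine class* is $R(n)=(1-n)R^{(0)}+nR^{(1)}$.

### B. Transport with Individual Selection

Set $Q=\beta q$, $\tau=\alpha t$, and $\kappa=(1+\theta)/(\alpha\epsilon)$, where $t$ counts rounds. The parameters $\beta,\theta,\kappa>0$ are arbitrary and fixed. Write
$$y=\bar x-p,\qquad (U_C,U_D)^\top=\beta R(n)(\bar x,1-\bar x)^\top,\qquad x(Q)=\big(1+e^{Q_D-Q_C}\big)^{-1}.$$
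The individual mean increment [13, Lemma 2] gives the dynamics
$$
\dot Q_C=x(Q)(U_C-Q_C),\qquad \dot Q_D=(1-x(Q))(U_D-Q_D),\qquad \dot n=\kappa n(1-n)y. \tag{2}
$$
The distribution $\mu_\tau$ of $Q$ is transported by the first two equations, and $\bar x=\int x\,d\mu_\tau$. Theorem 3 relates (2) rigorously to (1).

The *selection closure* of [13] replaces $x(Q)$ in (2) by $\bar x$.

**Lemma 1 (Homogenization).** *Let $\mu_0$ have compact support. The diameter of the support tends to zero in each of the following cases:*

1. *under the selection closure, for every game;*
2. *under (2), if $U_C$ and $U_D$ converge;*
3. *under (2), if each of $U_C,U_D$ stays in an interval of length less than $1$.*

*Proof.* Each value moves toward a bounded payoff. All values therefore stay bounded, and all selection probabilities stay bounded away from $0$. This proves case 2.

Under the closure, the difference $\zeta$ between two agents satisfies $\dot\zeta_C=-\bar x\zeta_C$ and $\dot\zeta_D=-(1-\bar x)\zeta_D$. This proves case 1.

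In case 3, the support eventually lies in a rectangle on which $|U_a-Q_a|\le\varrho<1$ for both actions. There, the quadratic form of the Jacobian in $Q$ is at most
$$-x\zeta_C^2-(1-x)\zeta_D^2+\varrho\,x(1-x)(|\zeta_C|+|\zeta_D|)^2\le-(1-\varrho)\big(x\zeta_C^2+(1-x)\zeta_D^2\big)$$
by the Cauchy–Schwarz inequality. Distances thus contract exponentially. ∎

### C. Stable Group Cycles

Fix masses $w_1,\dots,w_J>0$ with sum $1$. For $\mu=\sum_jw_j\delta_{Q_j}$, system (2) is an ordinary differential equation in $2J+1$ variables. A *stable $J$-group cycle* is a nonconstant periodic solution, with distinct $Q_j$ and $0<n<1$, that has two properties.

- Its $2J$ nontrivial Floquet multipliers lie in the open unit disc.
- For each $j$, so do both multipliers of the *individual variational equation*. This is the linearization of the first two equations of (2) along $Q_j(\tau)$, with the signals $U_C(\tau),U_D(\tau)$ held fixed.

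Such cycles persist under small changes of the masses and parameters. They also attract nearby distributions, including those with densities. To state this, divide a population into groups of masses $w_j$. Let $Z_j$ be the mean of $Q$ in group $j$, let $\zeta=Q-Z_j$ on that group, and put
$$\Delta=\operatorname{dist}\big((Z_1,\dots,Z_J,n),\text{cycle}\big)+\|\zeta\|_\infty .$$

**Lemma 2 (Attraction of Nearby Distributions).** *For a stable cycle there are $T_0,r_0,M>0$, independent of the distributions within groups, such that $\Delta(0)\le r_0$ implies $\Delta\le M\Delta(0)$ on $[0,T_0]$ and $\Delta(T_0)\le\Delta(0)/2$.*

*Proof.* Choose $T_0$ so that, over time $T_0$, the $J$-group flow reduces small distances to the cycle by a factor of at least $4$. Require the same contraction of every individual variational equation, from every starting phase.

Gronwall's inequality gives $\Delta\le M\Delta(0)$ on $[0,T_0]$. Since $\zeta$ has mean zero in each group, $(Z,n)$ solves the $J$-group system up to an error $O(\Delta(0)^2)$. Up to an error of the same order, $\zeta$ solves the individual variational equations started at the nearest point of the cycle. Hence $\Delta(T_0)\le\Delta(0)/4+O(\Delta(0)^2)$. ∎

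### D. Averaging over Resource Oscillations

Define
$$d=Q_C-Q_D,\qquad u=e^d,\qquad \rho=d+u,\qquad c=Q_C .$$
Then $(\rho,c)$ are global coordinates and $x=u/(1+u)$. As functions of $\rho$,
$$d'=1-x,\qquad u'=x,\qquad x'=K:=x(1-x)^2,\qquad K'=K(1-x)(1-3x).$$
The learning equations become
$$\dot\rho=u(U_C-c)-U_D+c-d,\qquad \dot c=x(U_C-c). \tag{3}$$
In these coordinates, $U_D$ translates all agents at the same speed.

For a large parameter $\omega$, put $v=4\omega(n-\frac12)/\kappa$ and consider
$$U_C=A_C(v,y),\qquad U_D=\omega v(1+\chi y)+A_D(v,y). \tag{4}$$
The constant $\chi$ and the functions $A_C,A_D$ do not depend on $\omega$. The functions are affine in $y$. When they are polynomial in $v$, (4) defines a polynomial matrix $R(n)$.

In the region $1+\chi y>0$, divide the vector field by $1+\chi y$. This time change preserves periodic orbits and their multipliers. The $J$-group system becomes
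$$\dot\rho_j=-\omega v+F_j,\qquad \dot c_j=G_j,\qquad \dot v=\omega g-\frac{\kappa^2v^2g}{4\omega}, \tag{5}$$
where
$$F_j=\frac{u_j(A_C-c_j)-A_D+c_j-d_j}{1+\chi y},\qquad G_j=\frac{x_j(A_C-c_j)}{1+\chi y},\qquad g=\frac{y}{1+\chi y}.$$

The *fast flow* is $d\rho_j/ds=-v$, $dc_j/ds=0$, $dv/ds=g$. Write uniquely $\rho_j=P_j+\varphi$ with $\sum_jw_jx(P_j)=p$. The fast flow conserves $P$, $c$, and
$$E=\tfrac12v^2+W(\varphi),\qquad W(\varphi)=\int_0^\varphi g(P+\varphi'\mathbf 1)\,d\varphi' .$$
Since $W''(0)=k:=\sum_jw_jK(P_j)>0$, its orbits are closed for small $E>0$. Let $T$ be the period and $\langle\cdot\rangle$ the time average over an orbit.

For smooth coordinates $Y$ on the space of these orbits, the *averaged system* is $\dot Y=\mathcal A(Y):=\langle DY\cdot(F,G,0)\rangle$. Also define
$$\mathcal M_j=\left\langle\frac1{1+\chi y}\begin{pmatrix}-(1-x_j)&1-u_j\\ K_j(A_C-c_j)&-x_j\end{pmatrix}\right\rangle. \tag{6}$$
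A matrix is *Hurwitz* if all its eigenvalues have negative real part. The next lemma is the classical averaging argument [14, Sec. 4.1].

**Lemma 3 (From Averaged Equilibria to Stable Cycles).** *Suppose that $\mathcal A(Y^*)=0$ and that $D\mathcal A(Y^*)$ and all $\mathcal M_j(Y^*)$ are Hurwitz. Suppose also that the $P_j$ are distinct. For large $\omega$, there is a stable $J$-group cycle within $O(1/\omega)$ of the fast orbit $Y^*$. On it, $n=\frac12+O(1/\omega)$.*

*Proof.* Use the phase of the fast flow as the independent variable. The return map of (5) is
$$Y\mapsto Y+\omega^{-1}T(Y)\mathcal A(Y)+O(\omega^{-2})$$
in $C^1$. The implicit function theorem gives a fixed point $Y^*+O(1/\omega)$. The derivative there is $I+\omega^{-1}T\,D\mathcal A(Y^*)+O(\omega^{-2})$, whose spectral radius is less than $1$ for large $\omega$.

By (3), the individual variational matrix is the matrix being averaged in (6), with $G_j$ added to its upper left entry. Since $\langle G_j\rangle=0$, its monodromy is $I+\omega^{-1}T\mathcal M_j+O(\omega^{-2})$. This also has spectral radius less than $1$. ∎

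### E. Independence of Orbit Integrals

We next determine which averages a payoff depending only on $n$ can control. Take $\chi=0$. Fix $E>0$ and distinct $P_j$ with $\sum_j w_jx(P_j)=p$. Regard $u_j=u(P_j+\varphi)$, $x_j$, and $y=W'$ as functions of $\varphi$.

We use Ax's theorem [15]: if $f_1,\dots,f_J$ are holomorphic germs of one variable that are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(f_1,\dots,f_J,e^{f_1},\dots,e^{f_J})$ has transcendence degree at least $J+1$ over $\mathbb C$.

**Lemma 4 (Independence of the Odds).** *The functions $u_1,\dots,u_J$ are algebraically independent over $\mathbb C$.*

*Proof.* Since $ue^u=e^\rho$, Lagrange inversion gives $u(\rho)=\sum_{m\ge1}(-m)^{m-1}e^{m\rho}/m!$ for $\rho<-1$. If $\sum_j\lambda_ju_j$ is constant, then $\sum_j\lambda_je^{mP_j}=0$ for all $m\ge1$. The Vandermonde determinant forces $\lambda=0$, so Ax's theorem applies.

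Because $e^{u_j}=e^{P_j+\varphi}/u_j$, the field in that theorem is generated by the $J+1$ functions $u_1,\dots,u_J,e^\varphi$. These must be algebraically independent. ∎

The potential $W$ is strictly convex, with limiting slopes $-p$ and $1-p$. For $h>0$, let $\varphi_-(h)<0<\varphi_+(h)$ solve $W=h$, and write $[\Psi](h)=\Psi(\varphi_+)-\Psi(\varphi_-)$. For $a\in C_c^\infty(0,\sqrt{2E})$, define
$$\ell_a(\Psi)=\int a(v)\,[\Psi]'(E-v^2/2)\,dv .$$
Since $ds=|dv|/|y|$ and $\varphi_\pm'=1/y(\varphi_\pm)$,
$$\oint a(v)\Psi'(\varphi)\,ds=\ell_a(\Psi). \tag{7}$$

Put $H_j=u_j+u_j^2/2$, so that $H_j'=u_j$. For $j\ne l$, put $\Psi_{jl}=u_j(1-x_l)/y$. Finally, let
$$\mathcal V=\operatorname{span}\{1,\ x_j/y,\ x_jx_l/y:\ 1\le j,l\le J\}.$$
This space contains each $x_j=x_jy/y$.

**Lemma 5 (Prescription of Orbit Integrals).** *Any linear functional on $\mathcal V$ that vanishes on constants, together with arbitrary values on all $H_j$, $u_j$, and $\Psi_{jl}$, is realized by some $\ell_a$. Moreover, the $2J$ elements $x_j$ and $x_j/y$ of $\mathcal V$ are linearly independent modulo constants.*

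*Proof.* By Lemma 4, we may treat the $u_j$ as independent variables.

Suppose that $\sum_j(\lambda_jH_j+\lambda_j'u_j)+\sum_{j\ne l}m_{jl}\Psi_{jl}\in\mathcal V$. Let $u_j\to\infty$ with the other variables fixed at generic values. Elements of $\mathcal V$ stay bounded. The quadratic term gives $\lambda_j=0$, and the linear term then gives
$$\lambda_j'\Big(1-p-\sum_{l\ne j}w_l(1-x_l)\Big)+\sum_{l\ne j}m_{jl}(1-x_l)=0$$
identically. Hence $\lambda_j'=0$ and $m_{jl}=0$. The functions $H_j,u_j,\Psi_{jl}$ are thus independent modulo $\mathcal V$.

Next suppose that $(\lambda_0+\sum_j\lambda_jx_j)y+\sum_j\lambda_j'x_j=0$. The quadratic, constant, and linear parts successively show that all coefficients vanish. This proves the last assertion.

By finite-dimensional duality, it remains to show the following: if $\Psi$ lies in the span of $\mathcal V$ and the $H_j,u_j,\Psi_{jl}$, and $\ell_a(\Psi)=0$ for all $a$, then $\Psi$ is constant.

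For such a $\Psi$, the function $[\Psi]$ is constant on $(0,E)$, and therefore on $(0,\infty)$ by analyticity. We have $\varphi_-\le-h$ and $u_j(\varphi_-)\le e^{P_j-h}$. As a rational function of the $u_j$, $\Psi$ is regular at the origin. Consequently
$$\Psi(\varphi_+)=\text{const}+O(e^{-h})\qquad(h\to\infty).$$

On the positive branch, put $\varepsilon=1/u_1$, so that $h\sim(1-p)/\varepsilon$. The ratio $r=u_j/u_1$ tends to $1$ and solves
$$r+\varepsilon\log r=1+\varepsilon(P_j-P_1).$$
It is analytic at $\varepsilon=0$ by the implicit function theorem. Thus $\Psi$ is meromorphic in $\varepsilon$ at $0$, and it differs from a constant by less than every power of $\varepsilon$. It equals that constant for large $\varphi$, and hence identically by Lemma 4. ∎

## III. Results

Integrating $\frac{d}{d\tau}\log\frac n{1-n}=\kappa y$ shows that mean cooperation averages to $p$ over every cycle with $0<n<1$. We first show that there is no other constraint, up to an arbitrarily small error. This holds even when rewards do not depend on the opponent's action.

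**Theorem 1 (Stabilization of Arbitrary Configurations).** *Let $Q_1^*,\dots,Q_J^*\in\mathbb R^2$ have distinct cooperation probabilities, with $\sum_jw_jx(Q_j^*)=p$. For every $\delta>0$, there is a polynomial matrix $R(n)$ with equal columns for which (2) has a stable $J$-group cycle satisfying*
$$|Q_j(\tau)-Q_j^*|<\delta,\qquad |n(\tau)-\tfrac12|<\delta\qquad\text{for all }j\text{ and }\tau .$$

*Proof.* Let $(P_j,c_j)$ be the coordinates of $Q_j^*$. Choose $E>0$ so small that the corresponding fast orbit stays within $\delta/2$ of the targets. In (4), take $\chi=0$, $A_D=0$, and $A_C=a(v)$, at first with $a\in C_c^\infty(0,\sqrt{2E})$.

*Step 1: Coordinates.* Define
$$\sigma=\frac{\sum_lw_ld_l-v^2/2}{1-p},\qquad z_j=\rho_j-\sigma .$$
Along the fast flow $d\sigma/ds=-v$, so each $z_j$ is conserved. The differences of the $z_j$ determine $P$, and then $z_1$ determines $E$. Thus $Y=(z,c)$ are coordinates on the space of orbits. The orbit with coordinates $z$ is
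$$\tfrac12v^2+(1-p)\sigma-\sum_lw_l\,d(z_l+\sigma)=0, \tag{8}$$
which does not involve $c$. Using $(1-x)u=x$, the averaged system is
$$\dot z_j=\langle F_j\rangle-\frac1{1-p}\sum_lw_l\big\langle G_l+(1-x_l)(c_l-d_l)\big\rangle,\qquad \dot c_j=\langle G_j\rangle. \tag{9}$$

*Step 2: The trace.* We have $\partial_{\rho_j}F_j+\partial_{c_j}G_j=G_j-1$. The field $(F,G,0)$ therefore has divergence $-J$ with respect to the measure
$$dm=e^{-\sum_jc_j}\,d\rho\,dc\,dv,$$
which the fast flow preserves. Integrate by parts against a compactly supported test function $f(Y)$, and average over fast orbits. This gives
$$\int\mathcal A\cdot\nabla f\,d\bar m=J\int f\,d\bar m,$$
where $\bar m$ is the image of $m$ and has a smooth positive density. Hence $\mathcal A$ has divergence $-J$ with respect to $\bar m$.

At a zero of $\mathcal A$, the Jacobian $\mathcal J$ consequently has trace $-J$. Since $\mathcal J_{cc}=-\operatorname{diag}\langle x_j\rangle$,
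$$\operatorname{tr}\mathcal J_{zz}=-\sum_j\langle1-x_j\rangle<0. \tag{10}$$

*Step 3: Dependence on the payoff.* The function $a$ enters $T\mathcal A$ only through $\oint au_j\,ds$ and $\oint ax_j\,ds$. By (7), these equal $\ell_a(H_j)$ and $\ell_a(u_j)$ at the target.

Varying $z_l$ moves each level point of the potential in (8) at rate $w_l(1-x_l)/y$. Differentiating (7) therefore gives, at the target,
$$
\begin{aligned}
\partial_{z_l}\oint au_j\,ds&=w_l\,\ell_a(\Psi_{jl})\qquad(l\ne j),\\
\partial_{z_j}\oint au_j\,ds&=\ell_a(u_j)+w_j\,\ell_a(x_j/y),\\
\partial_{z_l}\oint ax_j\,ds&=\delta_{jl}\,\ell_a(x_j)+w_l\,\ell_a\big(x_j(1-x_l)/y\big).
\end{aligned} \tag{11}
$$
The sum of the last line over $l$ is $(1-p)\ell_a(x_j/y)$.

Lemma 5 allows the following successive choices.

1. Choose $\ell_a(u_j)$ so that $\dot c_j=0$ at the target.
2. Choose $\ell_a(H_j)$ so that $\dot z_j=0$ there. The target is now a zero of (9), and $\mathcal J=T^{-1}D(T\mathcal A)$.
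3. Choose $\ell_a(x_j)=\oint aK_j\,ds$ so that $\langle K_j(a-c_j)\rangle=0$. Each $\mathcal M_j$ is then triangular and Hurwitz.
4. Choose $\ell_a(x_j/y)$ so that $\mathcal J_{cz}\mathbf 1=0$. Extend the functional to $\mathcal V$, with value zero on constants.

By (11), these choices fix all of $\mathcal J$ except the off-diagonal entries of $\mathcal J_{zz}$. The remaining values $\ell_a(\Psi_{jl})$ set those entries arbitrarily.

*Step 4: Stabilization.* We use a fast rotation to distribute the negative trace (10) equally among the modes. For $m\in\{1-J,3-J,\dots,J-1\}$, let
$$\mathbf b_m=J^{-1/2}\big(e^{\mathrm i\pi mj/J}\big)_{j=1}^J,\qquad S=\sum_m\mathrm im\,\mathbf b_m\mathbf b_m^* .$$
The vectors $\mathbf b_m$ form an orthonormal basis, and $S$ is real and skew-symmetric. Choose the off-diagonal part of $\mathcal J_{zz}$ to be $LS$. Then
$$\mathcal J=L\operatorname{diag}(S,0)+\mathcal J^0,$$
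where $\mathcal J^0$ is independent of $L$ and has a diagonal $zz$-block.

Apply first-order perturbation theory for semisimple eigenvalues [16, Ch. II]. As $L\to\infty$, the real parts of the eigenvalues of $\mathcal J$ converge to those of the compressions of $\mathcal J^0$ to the eigenspaces of $\operatorname{diag}(S,0)$.

For $m\ne0$, the compression is $J^{-1}\operatorname{tr}\mathcal J_{zz}<0$, because all entries of $\mathbf b_m$ have the same modulus. On the kernel, it is $\mathcal J_{cc}$ if $J$ is even. If $J$ is odd, it is block triangular by choice 4, with diagonal blocks $J^{-1}\operatorname{tr}\mathcal J_{zz}$ and $\mathcal J_{cc}$. Thus $\mathcal J$ is Hurwitz for large $L$.

Fix such an $L$, and approximate $a$ by a polynomial in $C^1$ on a neighborhood of $[-\sqrt{2E},\sqrt{2E}]$. The averaged field changes little in $C^1$. It retains a nearby zero at which $\mathcal J$ and all $\mathcal M_j$ are Hurwitz. Lemma 3 now gives the cycle. The columns of $R$ are equal because $U_C=a(v)$ and $U_D=\omega v$ depend only on $n$. ∎

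**Corollary 1 (Attainable Distributions).** *Consider the time-averaged $Q$-distributions of all stable group cycles of all polynomial games. Their weak closure among probability measures on $\mathbb R^2$ is*
$$\Big\{\mu:\ \int x\,d\mu=\frac1{1+\theta}\Big\}.$$

*Proof.* Necessity was noted above, and the set is closed because $x$ is bounded and continuous. Conversely, approximate such a $\mu$ by finitely supported measures whose atoms have distinct cooperation probabilities. A common shift of $Q_C$, tending to zero, restores the mean $p$. Apply Theorem 1. ∎

The polynomial in Theorem 1 may have high degree. We next show that two groups can already coexist in the affine class.

Let $0<x_2<x_1<1$ satisfy $w_1x_1+w_2x_2=p$ and $x_1+x_2>1$. Evaluate $d_j,u_j,K_j,K_j'$ at these probabilities, and define
$$\psi(x)=x(1-x)(2x-1),\qquad \Lambda_*=\frac{d_1-d_2}{2(x_1-x_2)(x_1+x_2-1)},\qquad \gamma=\frac{\sum_jw_jK_ju_j}{\sum_jw_jK_j},$$
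$$S_1=\sum_jw_jK_jx_j,\qquad S_2=\sum_jw_jK_j'(u_j-\gamma).$$

**Theorem 2 (Polarization with Affine Payoffs).** *Suppose that*
$$2\Lambda_*\psi(x_j)<1\ \ (j=1,2),\qquad 3(x_1+x_2)>\frac{2(1+2\gamma)}{1+\gamma},\qquad S_1+S_2\ne0. \tag{12}$$
*For every $\delta>0$, there is a nonempty open set of pairs $(R^{(0)},R^{(1)})$ for which (2) has a stable two-group cycle with $|x(Q_j(\tau))-x_j|<\delta$ for all $\tau$ and $j=1,2$.*

*Proof.* In (4), take $A_C=By$ and $A_D=\gamma By$. The resulting payoffs are affine in $n$. We choose $\chi$ first, then $B$ large, and finally $\omega$ large.

*Step 1: Small oscillations.* The substitution $\varphi\mapsto\operatorname{sgn}(\varphi)\sqrt{2W}$ turns the fast orbits into circles. Averages of analytic functions are therefore analytic in $E$ at $0$, jointly with the other parameters.

For an analytic function $h(\varphi)$, averaging the derivatives of $hv$ and $v^3$ gives $\langle hg\rangle=\langle h'v^2\rangle$ and $\langle W'v^2\rangle=0$. The harmonic approximation gives $\langle v^2\rangle=E+O(E^2)$ and $\langle\varphi^2v^2\rangle=E^2/(2k)+O(E^3)$. Expand both identities, and use the second to eliminate $\langle\varphi v^2\rangle$. The result is
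$$\langle hg\rangle=h'(0)\langle v^2\rangle+\frac{E^2}{4k}\Big(h'''(0)-\frac{h''(0)W'''(0)}k\Big)+O(E^3). \tag{13}$$

Let $W_j=\partial W/\partial P_j$. Then $W_1+W_2=g$, $W_j(0)=0$, and
$$W_j'(\varphi)=w_jK(P_j+\varphi)(1+\chi y)^{-2}. \tag{14}$$
Along (5), $\dot P_j=F_j-m$ and $\dot\varphi=-\omega v+m$ for a common scalar $m$. This scalar cancels from $\dot E$, leaving $\dot E=\sum_jW_jF_j+O(1/\omega)$.

Use the coordinates $\xi=P_1-P_2$, $c_1$, $c_2$, and $\Lambda=BE$. By (13), the averaged system is
$$
\begin{aligned}
\dot\xi&=\Phi_1-\Phi_2+O(1/B),\qquad \Phi_j:=\Lambda x_j+(1-u_j)c_j-d_j,\\
\dot c_j&=\Lambda K_j-x_jc_j+O(1/B),\\
\dot\Lambda&=\Lambda\big[B\,\Gamma(\xi)+b(\xi)\Lambda+b_1(\xi,c)+O(1/B)\big].
\end{aligned} \tag{15}
$$
Here $x_j,u_j,d_j,K_j$ are evaluated at $P_j(\xi)$, the function $b_1$ is analytic, and the remainders are $O(1/B)$ in $C^1$. The functions $\Gamma$ and $b$ are the coefficients of $E$ and $E^2$ in $\langle hg\rangle$ for
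$$h(\varphi)=\sum_jW_j(\varphi)\big(u(P_j+\varphi)-\gamma\big).$$
In particular $\Gamma=\sum_jw_jK_j(u_j-\gamma)$, which vanishes at the target value $\xi_*$.

*Step 2: Choice of $\chi$.* At $\xi_*$, equation (14) gives $h''(0)=S_2+2S_1$ for every $\chi$. Relative to $\chi=0$, the value $h'''(0)$ changes by $-\chi k(4S_2+6S_1)$, and $W'''(0)$ changes by $-2\chi k^2$. Terms proportional to $\Gamma$ vanish in these computations. Hence
$$b(\xi_*)=b(\xi_*)\big|_{\chi=0}-\tfrac12\chi(S_1+S_2).$$
By (12), we can choose $\chi$ so that $\Lambda_*b(\xi_*)=-1$.

*Step 3: The equilibrium.* Set $\xi=\xi_*$, $\Lambda=\Lambda_*$, and $c_j=\Lambda_*(1-x_j)^2$. Then $\Lambda K_j=x_jc_j$ and
$$\Phi_j=\Lambda_*(1-2x_j+2x_j^2)-d_j,$$
so $\Phi_1=\Phi_2$. Put $\pi_j=w_jK_j/k$. Since $dP_1/d\xi=\pi_2$ and $dP_2/d\xi=-\pi_1$, at this point
$$\partial_\xi(\Phi_1-\Phi_2)=-\pi_2(1-x_1)-\pi_1(1-x_2)=:-D_0<0,$$
$$\Gamma'=k\pi_1\pi_2(x_1-x_2)\big[2(1+2\gamma)-3(1+\gamma)(x_1+x_2)\big]<0 .$$

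Let $\hat\psi=(\psi(x_1)-\psi(x_2))/(x_1-x_2)$. The range of $\psi'$ shows that $\hat\psi\in[-1,\frac12]$. Since $(1-u)K=-\psi(x)$,
$$x_1-x_2+\frac{(1-u_1)K_1}{\lambda+x_1}-\frac{(1-u_2)K_2}{\lambda+x_2}=\frac{(x_1-x_2)\,\mathcal P(\lambda)}{(\lambda+x_1)(\lambda+x_2)}, \tag{16}$$
where
$$\mathcal P(\lambda)=\lambda^2+(x_1+x_2-\hat\psi)\lambda+2x_1x_2(x_1+x_2-1).$$
The coefficients of $\mathcal P$ are positive, so both roots have negative real part.

Divide the last equilibrium equation of (15) by $B\Lambda$. At $1/B=0$, the Jacobian determinant of the equilibrium equations is $\pm\Gamma'(x_1-x_2)\mathcal P(0)\ne0$, by (16). For large $B$, system (15) therefore has a zero within $O(1/B)$ of the stated point.

*Step 4: Stability.* The bracket in (15) vanishes at this zero, so $\mathcal J_{\Lambda\Lambda}\to-1$ as $B\to\infty$. All entries of the Jacobian stay bounded except $\mathcal J_{\Lambda\xi}=B\Lambda_*\Gamma'+O(1)$, which tends to $-\infty$.

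Expanding in that entry and using (16), the characteristic polynomial is
$$\mathcal D_B(\lambda)-\mathcal J_{\Lambda\xi}(x_1-x_2)\mathcal P_B(\lambda).$$
Here $\mathcal D_B$ is a monic quartic with bounded coefficients, and $\mathcal P_B$ is a quadratic converging to $\mathcal P$. Two roots converge to those of $\mathcal P$. The other two satisfy $\lambda^2\sim\mathcal J_{\Lambda\xi}(x_1-x_2)$ and thus form a conjugate pair. By the trace, twice their real part tends to
$$(-D_0-x_1-x_2-1)+(x_1+x_2-\hat\psi)=-D_0-(1+\hat\psi)<0 .$$
The Jacobian is therefore Hurwitz for large $B$.

Finally, (6) and (13) give
$$\mathcal M_j\to\begin{pmatrix}-(1-x_j)&1-u_j\\ -2\Lambda_*K_jx_j(1-x_j)&-x_j\end{pmatrix}.$$
The limit has trace $-1$ and determinant $x_j(1-x_j)(1-2\Lambda_*\psi(x_j))>0$. The fast orbit shrinks to the target probabilities because $E=\Lambda/B\to0$. Lemma 3 gives the cycle, and its persistence under perturbation gives the open set. ∎

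The limiting equations explain the effect. Comparing $\Phi_j$ and $\dot c_j$ with (3), each agent learns as if cooperation paid $\Lambda(1-x)^2$ and defection paid a constant minus $\Lambda x^2$, where $x$ is *its own* cooperation probability. Its rest points lie on a level set of
$$\log\frac{x}{1-x}-\Lambda\big(x^2+(1-x)^2\big).$$
For $\Lambda>0$, this function fails to be monotone exactly when $\Lambda>3\sqrt3$.

**Corollary 2 (Nearly Complete Polarization).** *For all $\beta,\theta,\kappa,\delta>0$, there are masses $w_1,w_2$ and a nonempty open set of affine games with a stable two-group cycle on which $x(Q_1)>1-\delta$ and $x(Q_2)<\delta$ at all times.*

*Proof.* Fix $0<x_2<\min\{\delta,p,\frac12\}$ and let $x_1\to1$, with $w_1=(p-x_2)/(x_1-x_2)$. Then $\psi(x_2)<0$ and $\Lambda_*\psi(x_1)\to0$. Since $K_1u_1\to0$, we also have $\gamma\to u_2$.

The second condition in (12) tends to $3(1+x_2)>2(1+x_2)$. The sum $S_1+S_2$ tends to $K_2x_2(1-p)/(1-x_2)>0$. Theorem 2 therefore applies for $x_1$ close to $1$. ∎

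We now return to the stochastic algorithm. For groups of sizes $N_j$, compute $\Delta$ from the group means of $Q_i=\beta q_i$.

**Theorem 3 (Persistence on Finite Networks).** *Fix a stable cycle, let $r_0,M$ be as in Lemma 2, and let $0<r\le r_0$. There are $\eta,\alpha_0,\nu>0$ with the following property. Run (1) with $\alpha\le\alpha_0$ and $\epsilon=(1+\theta)/(\alpha\kappa)$, from a state with $\Delta\le r$ and $|N_j/N-w_j|\le\eta$ for all $j$. Suppose that either*

- *$R$ has equal columns and the graph has no isolated nodes, or*
- *the graph is complete and $N\ge1/\eta$.*

*Then $\Delta\le(M+1)r$ throughout the first $t$ rounds, with probability at least $1-4Nt\,e^{-\nu/\alpha}$.*

*Proof.* The values remain in a fixed bounded rectangle, and the projection is inactive when $\alpha\kappa<1$. Compare the algorithm with (2) for the population in which each member of group $j$ has mass $w_j/N_j$.

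In both cases, each expected scaled reward differs from the corresponding $U_C$ or $U_D$ by $O(\eta)$. One round is therefore an Euler step of size $\alpha$, with a drift error $O(\alpha\eta)$ and a martingale difference of size $O(\alpha)$ in each $Q$-coordinate.

Consider a block of $\lceil T_0/\alpha\rceil$ rounds that starts with $\Delta\le r$. By the maximal Azuma–Hoeffding inequality, all $2N$ martingales remain below $\eta$ in absolute value, except with probability $4Ne^{-\nu/\alpha}$ for some $\nu=\nu(\eta)>0$.

On this event, the discrete Gronwall inequality keeps the algorithm within $O(\eta+\alpha)$ of the solution of (2) in the supremum norm. The constant does not depend on $N$ or on the graph. Choose $\eta$ and $\alpha_0$ so that this error, together with the rounding of $T_0/\alpha$, changes $\Delta$ by at most $r/2$.

By Lemma 2, $\Delta\le(M+1)r$ during the block and $\Delta\le r$ at its end. A union bound over at most $t$ blocks completes the proof. ∎

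In particular, Theorem 1 may be applied with $J=N$ and $w_j=1/N$. On any graph without isolated nodes, each agent can then be held near its own prescribed cooperation probability, provided these probabilities are distinct and average to $p$. In every round, all agents who play the same action receive exactly the same reward.

## IV. Conclusion

The selection closure makes every compactly supported population homogeneous. With individual selection restored, the stable states of polynomial games approximate every distribution that balances the resource. Affine games already support nearly complete polarization. The mechanism needs neither network structure nor reward noise, since agents with different policies sample the same payoff oscillation differently.

These are existence and local stability results. The payoffs are large and specially chosen, and we give no explicit bounds on their size or on the basins of attraction. Lemma 1 shows that some lower bound on the variation of the scaled payoffs is unavoidable. We make no claim of polarization at the parameter values simulated in [13]. It remains open how many groups the affine class can sustain, and how small the scaled payoff range of a polarizing game can be.
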